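\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{url}

\newcommand\R{{\mathbb R}}
\renewcommand\P{{\mathbf P}}
\newcommand\E{{\mathbf E}}
\newcommand\D{{\mathbf D}}
\newcommand\Var{{\mathbf{Var}}}
\newcommand\one{{\mathbf 1}}
\newcommand\CN{{\mathcal N}}
\newcommand\CF{{\mathcal F}}
\newcommand\CU{{\mathcal U}}
\newcommand\CA{{\mathcal A}}
\newcommand\eps{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\sgn{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title[Sharp constants for $l_1$ concentration]{Sharp constants for $l_1$ concentration of sparse random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be an $n\times p$ matrix with iid entries $\chi\xi$, where $\chi$ is an indicator of mean $\theta\ge 1/n$ and $\xi$ is independent of $\chi$ and has a fixed law with mean $0$ and variance $1$. A key step in the analysis of dictionary learning is to show that $\|X^Tv\|_1$ is within a factor $1\pm c$ of its mean for all $v$ at once. For subgaussian $\xi$, Luh and Vu proved this for $p\ge Cn\log^4n$, and the bound was later lowered to $Cn\log n$.

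We find the exact first order asymptotics of the largest relative deviation whenever $p\gg n+\theta^{-1}\log n$, with no further assumption on $\xi$. It is the larger of the deviation of the worst row of $X$ and $\kappa\sqrt{n/p}$, where $\kappa=1.1981\ldots$ is the arithmetic-geometric mean of $1$ and $\sqrt2$. For subgaussian $\xi$ it follows that
$$c^{-2}\max\Big\{\kappa^2n,\ \frac{2\log n}{\theta(\E|\xi|)^2}\Big\}$$
samples are necessary and sufficient as $n\to\infty$, up to a factor which tends to $1$ as $c\to0$. If moreover $\theta n=o(\log n)$, we find the sharp threshold for every fixed $0<c<1$.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be an unknown invertible $n\times n$ matrix and $X$ an unknown sparse $n\times p$ matrix. In dictionary learning one observes $AX$ and tries to find both factors. Spielman, Wang and Wright \cite{SWW} did this for random $X$ by $l_1$ minimization. Luh and Vu \cite{LV} isolated the question about random matrices behind that analysis, and it is the subject of this paper:

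\medskip
\centerline{\it How large must $p$ be for $\|X^Tv\|_1$ to be close to its mean for every $v\in\R^n$?}
\medskip

We first fix the model. Let $\xi$ be a random variable with mean $0$ and variance $1$ whose law does not depend on $n$, and put $m:=\E|\xi|$. The entries of $X$ are $\chi_{ij}\xi_{ij}$, where the $\xi_{ij}$ are copies of $\xi$, the $\chi_{ij}$ are indicators with mean $\theta$, and all these variables are independent. Throughout, $n\to\infty$, the parameters $p$ and $\theta$ may depend on $n$, and
$$1/n\le\theta\le1 .$$
We write \emph{whp} for ``with probability $1-o(1)$''. The largest relative deviations above and below the mean are
$$\Delta^\pm:=\sup_{v\ne0}\ \pm\Big(\frac{\|X^Tv\|_1}{\E\|X^Tv\|_1}-1\Big),\qquad \Delta:=\max\{\Delta^+,\Delta^-\}.$$
Given a constant $c$, we want to know when $\Delta<c$ whp.

For subgaussian $\xi$, and in the range of $\theta$ relevant to their algorithm, the analysis of \cite{SWW} needs $p\ge Cn^2\log^2n$. Luh and Vu \cite[Theorem 1.3]{LV} showed that $p\ge Cn\log^4n$ is enough. Adamczak \cite{Ada} and B{\l}asiok and Nelson \cite{BN} lowered this to $Cn\log n$, by the contraction principle and by generic chaining respectively. They deduced that a variant of the algorithm of \cite{SWW} succeeds with that many samples. (The original algorithm can fail \cite{BN}.) The lower bounds noted in these papers come from two obstructions: $X^T$ has a kernel if $p<n$, and $X$ has a zero row if $\theta p$ is well below $\log n$.

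We show how far the theorem of Luh and Vu can be improved, including the leading constant when $c$ is small. Let
\begin{equation}\label{kappa}
\kappa:=\int_0^1\frac{dq}{(1-q^2)^{1/4}}=\frac{(2\pi)^{3/2}}{\Gamma(1/4)^2}=1.1981\ldots
\end{equation}
By a classical formula of Gauss, $\kappa$ is the arithmetic-geometric mean of $1$ and $\sqrt2$.

\begin{theorem}\label{thm:threshold}
Let $\xi$ be subgaussian and $0<\eps<1$. There is $c_0>0$, depending only on $\eps$ and the law of $\xi$, such that the following holds for every fixed $0<c<c_0$. Set
$$p_*:=\frac1{c^2}\max\Big\{\kappa^2n,\ \frac{2\log n}{m^2\theta}\Big\}.$$
If $p\ge(1+\eps)p_*$, then $\Delta<c$ whp. If $p\le(1-\eps)p_*$, then $\Delta>c$ whp.
\end{theorem}

The two terms cross at $\theta n=2(\kappa m)^{-2}\log n$, which is $1.393\ldots\log n$ for Rademacher $\xi$. Above this density, $p_*$ depends neither on the sparsity nor on the law of $\xi$.

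Theorem \ref{thm:threshold} comes from our main result, which needs only the second moment. Let
$$R^\pm:=\max_{1\le i\le n}\ \pm\Big(\frac{\|X^Te_i\|_1}{\theta pm}-1\Big),\qquad \rho:=\frac1m\sqrt{\frac{2\log n}{\theta p}} .$$
Thus $R^\pm$ are the largest relative deviations of the $l_1$ norm of a single row of $X$.

\begin{theorem}\label{thm:main}
Let $\xi$ have mean $0$ and variance $1$, and assume that $p/n\to\infty$ and $\theta p/\log n\to\infty$. Then whp, for each choice of sign,
\begin{equation}\label{main}
\Delta^\pm=(1+o(1))\max\big\{\kappa\sqrt{n/p},\ R^\pm\big\}.
\end{equation}
In this formula $R^-$ may be replaced by $\rho$. If $\xi$ is subgaussian, so may $R^+$. If $\theta$ is constant, then $\Delta^\pm=(\kappa+o(1))\sqrt{n/p}$ whp.
\end{theorem}

The last statement is an $l_1$ counterpart, for $p/n\to\infty$, of the Bai--Yin law for the extreme singular values \cite{BY}. That law assumes a fourth moment.

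For very sparse matrices we do not need $c$ to be small. Define
$$\Phi(\lambda):=\E\big(e^{\lambda|\xi|}-1-\lambda|\xi|\big),\qquad I(c):=\sup_{\lambda>0}\{\lambda cm-\Phi(\lambda)\}.$$

\begin{theorem}\label{thm:sparse}
Let $\xi$ be subgaussian, let $\theta n=o(\log n)$, and fix $c,\eps\in(0,1)$. If $p\ge(1+\eps)\frac{\log n}{\theta I(c)}$, then $\Delta<c$ whp. If $p\le(1-\eps)\frac{\log n}{\theta I(c)}$, then $\Delta>c$ whp.
\end{theorem}

For Rademacher $\xi$ we have $I(c)=(1+c)\log(1+c)-c$. With $c=0.1$ and $\theta=2/n$, values which appear in \cite{LV}, the threshold is about $103.3\,n\log n$.

Let us compare with the dense Gaussian case, where $\Delta$ measures the distortion in the random form of Dvoretzky's theorem for $l_1$. There, Gordon's inequality \cite{Gor} bounds $\E\Delta^\pm$ by $\sqrt{\pi/2}\,\sqrt{n/p}$, and $\sqrt{\pi/2}=1.2533\ldots>\kappa$. With $p/n$ fixed, the extremes of $\|X^Tv\|_1$ on the Euclidean sphere are ground state problems of Hopfield and perceptron type. See \cite{MZ} for such problems, and \cite{Norms,OAI} for recent work on their limits. The link between these models at large $p/n$ and the constants in empirical process bounds was studied with the replica method in \cite{AAKZ}. The Gaussian case is the easiest case of Theorem \ref{thm:main}, and it follows quickly from Lindeberg's method and the ground state formula of \cite{CS,JT}. Our main work is for sparse matrices. For these, $\E\|X^Tv\|_1$ behaves like an $l_1$ norm on some vectors and like an $l_2$ norm on others (compare \cite{KW}), and most of the proof goes into showing that no mixture of the two behaviours is worse than both.

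Section \ref{ideas} explains the approach and collects the general lemmas. Theorem \ref{thm:main} is proved in Section \ref{proof}, Theorem \ref{thm:threshold} in Section \ref{threshold}, and Theorem \ref{thm:sparse} in Section \ref{sparse}.

\section{Main ideas and lemmas}\label{ideas}

Let $X_1,\dots,X_p$ be the columns of $X$ and let $x=(\chi_i\xi_i)_{i\le n}$ be a generic column. A function of a column may depend on all of its variables $\chi_i,\xi_i$. For such a function put
$$P_pf:=\frac1p\sum_{j=1}^pf(X_j),\qquad \D f:=P_pf-\E f .$$
Let $N(v):=\E|\ip xv|$ and $B:=\{v:N(v)\le1\}$. Then $\Delta^\pm=\sup_{N(v)=1}\pm\D|\ip xv|$. The natural scale for the deviations is
$$\delta:=\sqrt{\frac np}+\sqrt{\frac{\log n}{\theta p}} .$$
The letter $C$ denotes constants which depend only on the law of $\xi$.

\subsection{The standard contraction argument}

We start with the shape of $B$. Part (a) below is a case of the known description of norms of sums of independent variables \cite{JS}.

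\begin{lemma}\label{norm}
There is $C_1\ge1$, depending only on the law of $\xi$, such that the following holds.
\begin{enumerate}
\item[(a)] Every $v\in B$ satisfies $\theta\sum_i\min\{v_i^2,|v_i|\}\le C_1$.
\item[(b)] If $h$ and $r$ have disjoint supports and $|\supp h|\le\eta/\theta$, then
$$N(h+r)\ge(1-\eta)\big(\theta m\|h\|_1+N(r)\big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Q=\sum v_i^2\chi_i$. By the Jensen and Marcinkiewicz--Zygmund inequalities,
$$m\,\E\sqrt Q\le\E\Big(\sum v_i^2x_i^2\Big)^{1/2}\le CN(v)\le C .$$
The variable $\sum\min\{v_i^2,1\}\chi_i$ is at most $Q$, and its variance is at most its mean $s$. If $s\ge8$, Chebyshev's inequality gives $\P(Q\ge s/2)\ge1/2$. Hence $s\le C$. In particular, the set $J=\{i:|v_i|>1\}$ has $\theta|J|\le C$. By the Cauchy--Schwarz and Jensen inequalities,
$$\E\sqrt Q\ge\sum_{i\in J}|v_i|\,\E\Big[\chi_i\Big(1+\sum_{i'\in J\setminus\{i\}}\chi_{i'}\Big)^{-1/2}\Big]\ge\frac{\theta\sum_{i\in J}|v_i|}{\sqrt{1+\theta|J|}} .$$
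So $\theta\sum_{i\in J}|v_i|\le C$ as well.

(b) With probability at least $1-\eta$, all the $\chi_i$ with $i\in\supp h$ vanish. On this event the conditional mean of $|\ip x{h+r}|$ is $N(r)$. For $i\in\supp h$, with probability at least $\theta(1-\eta)$ only $\chi_i$ is non-zero among them. On this event the conditional mean is at least $m|h_i|$, by Jensen's inequality.
\end{proof}

By (a), with $B_1$ and $B_2$ the unit balls of $l_1$ and $l_2$,
\begin{equation}\label{shape}
B\subset C\theta^{-1}B_1+C\theta^{-1/2}B_2 .
\end{equation}
Symmetrization and contraction \cite{LT} bound $\E\Delta$ by $\frac4p\E\sup_{v\in B}\ip{\sum_j\epsilon_jX_j}{v}$, where the $\epsilon_j$ are random signs. This is the method of \cite{Ada}. Combined with \eqref{shape}, it gives the correct order $\delta$ when $\xi$ is subgaussian and $\theta p\ge\log n$. It cannot give the constant, because it replaces $|t|$ by the linear function $t$.

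\subsection{New ingredients}

As in \cite{LV}, we discretize in the $l_\infty$ norm. We then write a point of the net as $h+r$, where $h$ consists of at most $\eta/\theta$ heavy coordinates and $\eta$ is a small constant. The aim is an inequality of the form
$$\pm\D|\ip x{h+r}|\le R^\pm\cdot\theta m\|h\|_1+\kappa\sqrt{n/p}\cdot N(r)+\text{small error}.$$
By Lemma \ref{norm}(b), the two weights add up to about $N(h+r)$ at most. This is why \eqref{main} contains a maximum and not a sum.

The first ingredient concerns $h$. We have $|\ip xh|=\sum|h_i||x_i|$ unless two non-zero entries of $x$ fall in the support of $h$. The mean effect of these collisions can be much larger than $\delta$, but we show that its fluctuations are uniformly small.

The second concerns $r$. Its small coordinates contribute an almost Gaussian term to $\ip xr$, which leads to a spherical spin glass. However, $r$ may also have about $1/\theta$ coordinates of constant size, and their contribution is not Gaussian. They change the covariance of the spin glass and give it an external field. Lemma \ref{glass} shows that, whatever their law, they raise the ground state energy by no larger a factor than they raise the mean.

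\subsection{General lemmas}

Besides textbook facts about Gaussian and Rademacher processes \cite{LT}, we use three published results.

\begin{lemma}[Talagrand {\cite[Theorem 3.1.1]{Tal}}]\label{twopoint}
Let $X$ have independent columns and let $\P(X\in\CA)\ge1/2$. With probability at least $1-4\cdot2^{-t}$ there are $X',X''\in\CA$ such that $X_j\in\{X_j',X_j''\}$ for all but at most $t$ indices $j$.
\end{lemma}

\begin{lemma}[Chatterjee \cite{Cha2}]\label{SF}
Let $G,G'$ be centered Gaussian vectors in $\R^M$ such that $|\E(G_a-G_b)^2-\E(G'_a-G'_b)^2|\le\gamma$ for all $a,b$. Then $|\E\max G_a-\E\max G'_a|\le\sqrt{\gamma\log M}$.
\end{lemma}

\begin{lemma}[Chen--Sen {\cite[Theorem 1]{CS}}, Jagannath--Tobasco {\cite[(1.2.3)]{JT}}]\label{parisi}
Let $\Lambda(q)=\sum_{k=1}^Mc_kq^k$ with all $c_k\ge0$ and $c_2>0$. Let $H$ be the centered Gaussian process on the unit sphere of $\R^n$ with covariance $\Lambda(\ip w{w'})$. Then
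$$\lim_{n\to\infty}\frac{\E\max H}{\sqrt n}=\inf_\phi\ \frac12\Big(c_1\phi(0)+\int_0^1\Big(\Lambda''\phi+\frac1\phi\Big)dq\Big),$$
where $\phi$ runs over the continuous, non-negative, non-increasing concave functions on $[0,1]$.
\end{lemma}

In \cite{CS,JT} the linear term is a deterministic field of strength $\sqrt{c_1}$. Our form follows by conditioning on the Gaussian vector which defines the linear term and rotating, since its length divided by $\sqrt n$ tends to $1$ in $L^1$.

The next lemma takes the place of Bernstein's inequality and the union bound when only two moments exist. It uses the usual splitting of a Rademacher sum into an $l_1$ part and an $l_2$ part.

\begin{lemma}\label{maximal}
Let $z\in\R^n$ be a function of a column, with iid centered coordinates of finite variance. Let $\CF$ be a family of at most $e^{Ln}$ functions of a column, where $L\ge1$. Suppose that for each $f\in\CF$ there is $w\in\R^n$ with $|f|\le|\ip zw|$ and $\E\ip zw^2\le\sigma^2$. Then
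$$\E\max_{f\in\CF}|\D f|\le C\sigma\sqrt{Ln/p}.$$
\end{lemma}

\begin{proof}
Put $T=\sigma\sqrt{p/(Ln)}$ and $\psi(t)=\min\{t^2/T,|t|\}$. Let $\Psi$ be the supremum of $pP_p\psi(\ip zw)$ over all $w$ with $\E\ip zw^2\le\sigma^2$. As $\psi$ is $2$-Lipschitz and $\psi(0)=0$, symmetrization and contraction give
$$\E\Psi\le p\sigma^2/T+C\sigma\sqrt{np}\le C\sigma\sqrt{Lnp}.$$
For $f\in\CF$, those numbers $|f(X_j)|$ which exceed $T$ have sum at most $\Psi$. The others have sum of squares at most $T\Psi$. Averaging over independent signs $\epsilon_j$, we get
$$\E_\epsilon\max_{f\in\CF}\Big|\sum_j\epsilon_jf(X_j)\Big|\le\Psi+\sqrt{2T\Psi\log(2|\CF|)}\le C(\Psi+TLn).$$
Take expectations and use symmetrization once more.
\end{proof}

Finally we need Lindeberg's method for a smoothed maximum, in the manner of \cite{Cha1}.

\begin{lemma}\label{lindeberg}
Assume $p/n\to\infty$. Let $\CF$ be a family of $e^{O(n)}$ functions of a column with $\max_f\E e^{|f|}=O(1)$. Let $(G_f)$ be the centered Gaussian vector with the same covariance as $(f)$. Then, uniformly over real numbers $t_f$,
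$$\E\max_f(\sqrt p\,\D f-t_f)=\E\max_f(G_f-t_f)+o(\sqrt n).$$
\end{lemma}

\begin{proof}
Let $\beta=\sqrt n\,(p/n)^{1/8}$ and $F(z)=\beta^{-1}\log\sum_fe^{\beta(z_f-t_f)}$. This differs from $\max_f(z_f-t_f)$ by at most $\beta^{-1}\log|\CF|=o(\sqrt n)$. The vector $(\sqrt p\,\D f)_f$ is a sum of $p$ independent centered vectors. Replace them one at a time by Gaussian vectors with the same covariance. In each step the Taylor terms of order at most two have equal expectations.

Let $y$ be either of the two vectors being exchanged, and let $z$ be the sum of the other $p-1$. For $0\le s\le1$, write $[\,\cdot\,]_s$ for the average over $f$ with weights proportional to $e^{\beta(z_f+sy_f-t_f)}$. Then
$$\Big|\frac{d^3}{ds^3}F(z+sy)\Big|\le8\beta^2\big[|y_f|^3\big]_s\le8\beta^2\big[|y_f|^3e^{\beta|y_f|}\big]_0\big[e^{\beta|y_f|}\big]_0\le8\beta^2\big[|y_f|^3e^{2\beta|y_f|}\big]_0 .$$
The second inequality uses Jensen's inequality, and the third holds because increasing functions of $|y_f|$ are positively correlated. The weights at $s=0$ are independent of $y$, and $\beta=o(\sqrt p)$. So the last expression has mean $O(\beta^2p^{-3/2})$. The total error is $O(\beta^2p^{-1/2})=o(\sqrt n)$.
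\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{proof}

The upper bound will be used again in Section \ref{sparse}, so we prove it in each of two cases:
\begin{itemize}
\item[(A)] $\delta\to0$, which is the hypothesis of Theorem \ref{thm:main};
\item[(B)] $\xi$ is subgaussian, $p/n\to\infty$ and $\delta=O(1)$.
\end{itemize}
Set $\Gamma^+:=R^+$. Set $\Gamma^-:=\rho$ in case (A) and $\Gamma^-:=R^-$ in case (B). Fix $0<\eps\le1/2$.

\subsection{Nets in $l_\infty$ norm}

Let $\pi_\eps v$ be obtained by rounding each coordinate of $v$ towards zero to a multiple of $\eps/\sqrt{\theta n}$, and let $\CN_\eps:=\pi_\eps B$. Then $\E\ip x{v-\pi_\eps v}^2\le\eps^2$, so $N\le1+\eps$ on $\CN_\eps$. The bound of Lemma \ref{norm}(a) remains true on $\CN_\eps$.

By \eqref{shape} and $\theta\ge1/n$, we have $\|v\|_1\le C\sqrt{n/\theta}$ on $B$. After rescaling, the points of $\CN_\eps$ are therefore integer vectors of $l_1$ norm at most $Cn/\eps$. There are at most $2^k\binom{M+k}k$ vectors in $\mathbb Z^k$ of $l_1$ norm at most $M$. Hence
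\begin{equation}\label{netsize}
|\CN_\eps|\le(C/\eps)^n .
\end{equation}
For the same reason, if $1\le k\le n$, the number of restrictions of points of $\CN_\eps$ to sets of at most $k$ coordinates is at most
\begin{equation}\label{restrictions}
\big(Cn/(\eps k)\big)^{2k}.
\end{equation}

\begin{lemma}\label{round}
$\E\sup_{v\in B}\big|\D\big(|\ip xv|-|\ip x{\pi_\eps v}|\big)\big|\le C\sqrt{\eps n/p}$.
\end{lemma}

\begin{proof}
Let $\eps_l=2^{-l}\eps$. The function in question is the sum over $l\ge0$ of $|\ip x{\pi_{\eps_{l+1}}v}|-|\ip x{\pi_{\eps_l}v}|$. By \eqref{netsize}, Lemma \ref{maximal} applies to the $l$th terms with $\sigma=2\eps_l$ and $L=2\log(C/\eps_l)$. Finally, $\sum_l\eps_l\sqrt{\log(C/\eps_l)}\le C\sqrt\eps$.
\end{proof}

Let $0<\eta\le\eps$ be a constant, to be chosen in Lemma \ref{heavy}, and put $K:=C_1/\eta$. Write each $u\in\CN_\eps$ as $u=h+r$, where the \emph{heavy part} $h$ keeps the coordinates with $|u_i|>K$. By Lemma \ref{norm}(a),
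\begin{equation}\label{split}
|\supp h|\le\eta/\theta,\qquad\theta\|h\|_1\le C_1,\qquad\|r\|_\infty\le K,\qquad\theta\|r\|_2^2\le C_1K .
\end{equation}

\subsection{The heavy coordinates}

Given a vector $h$, list its non-zero coordinates in decreasing order of absolute value. For each $l\ge0$ with $2^l\le|\supp h|$, let $a_l$ be the absolute value of the $2^l$th coordinate in the list. Let $J_l$ be the set of the first $2^{l+1}-1$ indices, or of all of them if the list is shorter. Put $k_l=|J_l|$ and $J_{-1}=\emptyset$. Then $|h_i|\le a_l$ on $J_l\setminus J_{l-1}$, and
\begin{equation}\label{blocks}
2^l\le k_l<2^{l+1},\qquad\sum_l2^la_l\le3\|h\|_1 .
\end{equation}
We write $h_J$ for the restriction of $h$ to $J$. The effect of collisions is measured by
$$W_h(y):=\sum_i|h_i||y_i|-|\ip yh| .$$

\begin{lemma}\label{collision}
Let $y_i=\chi_i\zeta(\xi_i)$, where the function $\zeta$ and the number $\lambda>0$ may depend on $n$ and satisfy $\E\big[(1+\zeta(\xi)^2)e^{2\lambda|\zeta(\xi)|}\big]\le b$. Then whp every heavy part $h$ satisfies
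$$|\D W_h(y)|\le\theta\|h\|_1\big(C_b\,\eta\lambda+C\delta^2/\lambda\big),$$
where $C_b$ depends only on $b$.
\end{lemma}

\begin{proof}
Write $W_h=\sum_la_lw_l$, where $w_l=(W_{h_{J_l}}-W_{h_{J_{l-1}}})/a_l$. Consider one function $w=w_l$ and put $k=k_l$. We have $0\le w\le2\sum_{i\in J_l}|y_i|$, and $w=0$ unless at least two of the $\chi_i$ with $i\in J_l$ equal $1$. Conditioning on their number $t$ and using $\theta k\le1$, we get
$$\E w^2e^{\lambda w}\le\sum_{t\ge2}\frac{(\theta k)^t}{t!}\,4t^2b^t\le C_b(\theta k)^2 .$$
Since $e^s\le1+s+s^2e^{|s|}$, it follows that $\log\E e^{\pm\lambda(w-\E w)}\le C_b\lambda^2(\theta k)^2$. By Markov's inequality, outside an event of probability $2n^{-4k}$,
$$|\D w|\le C_b\lambda(\theta k)^2+\frac{4k\log n}{\lambda p}\le\theta k\big(C_b\eta\lambda+4\delta^2/\lambda\big).$$
The function $w$ is determined by an ordered list of $k$ indices and their values. For large $n$, the coordinates of points of $\CN_\eps$ take at most $n^2$ values, so there are at most $n^{3k}$ such lists. Hence whp the bound holds for all $k$ and all $w$. Now sum over $l$ and use \eqref{blocks}.
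\end{proof}

In case (A) we must truncate before using this lemma. For each fixed $a>0$ we have $\E\xi^2\one_{|\xi|>a/\delta}\to0$. So we can choose $T=T_n$ with
\begin{equation}\label{T}
T\to\infty,\qquad T\delta\to0,\qquad\omega:=\E\xi^2\one_{|\xi|>T}=o(T\delta).
\end{equation}
Write $x=y+z$, where $y_i=x_i\one_{|x_i|\le T}$. Then $\E|z_i|\le\theta\omega/T=o(\theta\delta)$. The large entries can raise the norm of a row a great deal, and this is recorded by $R^+$. The next lemma shows that they cannot cause much cancellation.

\begin{lemma}\label{cancel}
In case (A), whp all $h$ with $|\supp h|\le1/\theta$ satisfy
$$P_p\min\{|\ip yh|,|\ip zh|\}\le o(\delta)\,\theta\|h\|_1,$$
where the term $o(\delta)$ does not depend on $h$.
\end{lemma}

\begin{proof}
Fix $J\subset\{1,\dots,n\}$ with $1\le k=|J|\le1/\theta$. Let $U=U_J:=\sum_{i\in J}|y_i|$ and $L:=(T\delta)^{-1/2}\to\infty$. Call a column \emph{bad} for $J$ if $z_J\ne0$ or $U>LT$. We prove two estimates for $J$.

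\emph{Bad columns.} We have $|y_i|\le T$, $y_iz_i=0$ and $\theta k\le1$. Expanding $U$ and $U^2$ and using independence, we get
\begin{align*}
\E\big[Ue^{U/T};\,z_J\ne0\big]&\le C\theta k\,\P(|\xi|>T)\le C\theta k\,\omega/T^2,\\
\E\big[Ue^{U/T};\,U>LT\big]&\le\frac{e^{-L}}{LT}\,\E U^2e^{2U/T}\le C\theta k\,\delta Le^{-L}.
\end{align*}
Both bounds are $o(\delta)\theta k$. Since $e^s\le1+se^s$, we obtain $\E\exp(U\one_{\rm bad}/T)\le\exp(o(\delta)\theta k/T)$. So, outside an event of probability $n^{-2k}$,
\begin{equation}\label{bad}
P_p(U\one_{\rm bad})\le o(\delta)\theta k+\frac{2kT\log n}p=o(\delta)\theta k .
\end{equation}
Here we used $(\log n)/p\le\theta\delta^2$.

\emph{Large entries outside $J$.} For $i\notin J$ let $V_i:=P_p(|z_i|\one_{U>0})$. As $z_i$ is independent of $U$, we have $\E V_i\le\theta^2k\omega/T$ and $\Var V_i\le\theta^2k\omega/p$. So the set $\CA$ of matrices for which $\|V-\E V\|_2\le\theta\sqrt{2k\omega n/p}$ has probability at least $1/2$.

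Apply Lemma \ref{twopoint}. Outside an event of probability $4n^{-2k}$, there are $X',X''\in\CA$ and a set $Q_J$ of at most $3k\log n$ indices such that $X_j\in\{X_j',X_j''\}$ for $j\notin Q_J$. The summands of $V_i$ are non-negative, so the columns outside $Q_J$ contribute at most $V_i(X')+V_i(X'')$ to $V_i(X)$. Hence, for all $t\in\R^n$ which vanish on $J$,
\begin{equation}\label{outside}
\frac1p\sum_{j\notin Q_J}\big(|\ip zt|\one_{U>0}\big)(X_j)\le2\theta^2k\frac\omega T\|t\|_1+3\theta\sqrt{\frac{k\omega n}p}\,\|t\|_2 .
\end{equation}

\emph{Conclusion.} There are at most $n^k$ sets of size $k$, so whp \eqref{bad} and \eqref{outside} hold for all $J$. For a given $h$,
$$\min\{|\ip yh|,|\ip zh|\}\le\sum_l\min\{a_lU_{J_l},|\ip zh|\}.$$
Apply $P_p$ to the $l$th term. The columns which are bad for $J_l$ contribute $o(\delta)\theta k_la_l$, by \eqref{bad}. The other columns in $Q_{J_l}$ contribute at most $3k_la_lLT(\log n)/p\le3(\delta/L)\theta k_la_l$. By \eqref{blocks}, these two contributions sum over $l$ to $o(\delta)\theta\|h\|_1$.

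On the remaining columns $\ip zh=\ip z{t_l}$, where $t_l=h-h_{J_l}$, and the term vanishes unless $U_{J_l}>0$. So \eqref{outside} applies. We have $\sum_lk_l\le4/\theta$ and
$$\sum_l\sqrt{k_l}\,\|t_l\|_2\le\sum_l\sum_{l'>l}2^{(l+1)/2}\,2^{l'/2}a_{l'}\le C\|h\|_1 .$$
These columns therefore contribute at most $C\theta\|h\|_1(\omega/T+\sqrt{\omega n/p})$ in total. This is $o(\delta)\theta\|h\|_1$ by \eqref{T}.
\end{proof}

\begin{lemma}\label{heavy}
In each of the cases (A) and (B), the constant $\eta\in(0,\eps]$ can be chosen so that whp every heavy part satisfies
$$\pm\D|\ip xh|\le\Gamma^\pm\,\theta m\|h\|_1+C\eps\delta .$$
\end{lemma}

\begin{proof}
Use Lemma \ref{collision} with $\lambda=\delta/\eps$. In case (A) take the truncated vector $y$; since $\lambda T\to0$, we may take $b=3$ for large $n$. In case (B) take $y=x$; since $\lambda$ is bounded, we may take for $b$ a constant independent of $\eta$. Choose $\eta\le\eps$ with $C_b\eta\le\eps^2$. By \eqref{split}, whp $|\D W_h(y)|\le C\eps\delta$ for all heavy parts. This settles case (B), because $\pm\D|x_i|\le\theta mR^\pm$.

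In case (A), the triangle inequality gives
$$|\ip xh|\le\sum_i|h_i||x_i|-W_h(y).$$
The means of the two sides differ by at most $2\sum|h_i|\E|z_i|=o(\delta)$. This proves the claim for the plus sign.

For the minus sign, use $|\ip xh|\ge|\ip yh|-\min\{|\ip yh|,|\ip zh|\}$ and $\E|\ip xh|\le\E|\ip yh|+o(\delta)$. By Lemma \ref{cancel}, whp
$$-\D|\ip xh|\le-\sum_i|h_i|\,\D|y_i|+\D W_h(y)+o(\delta).$$
The variable $|y_i|$ is non-negative with second moment at most $\theta$, so $\P(-\D|y_i|>t)\le\exp(-pt^2/(2\theta))$. Hence whp $-\D|y_i|\le(1+\eps)\theta m\rho$ for all $i$. As $\rho\le C\delta$, the claim follows.
\end{proof}

\subsection{A Gaussian process on the sphere}

Let $S$ be any real random variable. Let $g,g_q$ be standard Gaussians with correlation $q$, jointly Gaussian and independent of $S$. Define
$$\Lambda_S(q):=\E\,\mathbf{Cov}\big(|S+g|,|S+g_q|\ \big|\ S\big).$$
Expanding $|S+\cdot|$ in Hermite polynomials shows that $\Lambda_S(q)=\sum_{k\ge1}c_kq^k$ with $c_k\ge0$. Let $H_S$ be the centered Gaussian process on the unit sphere of $\R^n$ with covariance $\Lambda_S(\ip w{w'})$. If $\mathbf g$ is a standard Gaussian vector independent of $S$, then
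\begin{equation}\label{increments}
\E\big(H_S(w)-H_S(w')\big)^2=\Var\big(|S+\ip{\mathbf g}w|-|S+\ip{\mathbf g}{w'}|\big),
\end{equation}
because the variable on the right has mean zero given $S$. Put
$$\Theta(S):=\sqrt{\frac2\pi}\,\Big(1+\frac12\E\big(1-e^{-S^2}\big)\Big).$$

\begin{lemma}\label{glass}
We have $\E\max H_0=(\kappa\sqrt{2/\pi}+o(1))\sqrt n$. Uniformly over all $S$,
$$\E\max H_S\le(\kappa\,\Theta(S)+o(1))\sqrt n .$$
Moreover, $\Theta(S)\le\E|S+g|$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\Lambda_S'(q)=\E\sgn(S+g)\sgn(S+g_q)$. In particular, $\sum kc_k=\Lambda_S'(1)=1$. Differentiating again, $\Lambda_S''(q)$ is the mean of four times the density of $(g,g_q)$ at $(-S,-S)$. That is,
\begin{equation}\label{second}
\Lambda_S''(q)=\frac2{\pi\sqrt{1-q^2}}\ \E e^{-S^2/(1+q)},\qquad0\le q<1 .
\end{equation}

\emph{Reduction to polynomials.} For a non-negative sequence $\mathbf c=(c_k)$, let $\sqrt n\,e_n(\mathbf c)$ be the expected maximum of the process with covariance $\sum c_kq^k$. Comparison with a linear process, by the Sudakov--Fernique inequality, gives $e_n(\mathbf c)^2\le\sum kc_k$. Each such process can be realized as $\sum\sqrt{c_k}H^{(k)}$, with independent $H^{(k)}$ of covariance $q^k$. Therefore
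\begin{equation}\label{lipschitz}
|e_n(\mathbf c)-e_n(\mathbf c')|^2\le\sum_kk\big(\sqrt{c_k}-\sqrt{c_k'}\big)^2 .
\end{equation}
For the coefficients of $\Lambda_S$, \eqref{second} gives $\sum kc_k(1-q^{k-1})\le\frac2\pi\arccos q$. Taking $q=1-1/M$, we get $\sum_{k>M}kc_k\le CM^{-1/2}$. So cutting $\Lambda_S$ at degree $M$ changes $e_n$ by at most $CM^{-1/4}$, for every $S$ and $n$. For fixed $M$, the functions $e_n$ are equicontinuous on $[0,1]^M$ by \eqref{lipschitz}, so the convergence in Lemma \ref{parisi} is uniform there. Cutting only decreases $\Lambda_S''$ on $[0,1)$. Letting $M\to\infty$, we conclude that for each admissible $\phi$, uniformly in $S$,
\begin{equation}\label{test}
\frac{\E\max H_S}{\sqrt n}\le\frac12\Big(c_1\phi(0)+\int_0^1\Lambda_S''\phi+\int_0^1\frac1\phi\Big)+o(1).
\end{equation}
In the other direction, $\frac12(\Lambda''\phi+1/\phi)\ge\sqrt{\Lambda''}$ for every $\phi$. Lemma \ref{parisi} and monotone convergence in $M$ give
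$$\liminf\frac{\E\max H_0}{\sqrt n}\ge\int_0^1\sqrt{\Lambda_0''}=\kappa\sqrt{2/\pi}=:E_0 .$$

\emph{The test function.} For every $S$ we use the same function
$$\phi:=(\Lambda_0'')^{-1/2}=\sqrt{\pi/2}\,(1-q^2)^{1/4},$$
which is concave and decreasing. It satisfies $\int1/\phi=\int\Lambda_0''\phi=E_0$. Since $\Lambda_S'(1)=1=\int\Lambda_0''$, we have $c_1=\int(\Lambda_0''-\Lambda_S'')$. Put $a=\E(1-e^{-S^2})$. By \eqref{second}, $0\le\Lambda_0''-\Lambda_S''\le a\Lambda_0''$. Hence
$$c_1\phi(0)+\int_0^1\Lambda_S''\phi=E_0+\int_0^1(\Lambda_0''-\Lambda_S'')(\phi(0)-\phi)\le E_0+a(\phi(0)-E_0).$$
As $\kappa>1>\pi/4$, we have $\phi(0)=\sqrt{\pi/2}\le2E_0$. So the right side of \eqref{test} is at most $E_0(1+a/2)+o(1)=\kappa\Theta(S)+o(1)$. This proves the first two claims.

For the last claim it is enough to take $S=t$ constant, with $t\ge0$. The two sides agree at $t=0$, and
$$\frac d{dt}\E|t+g|=\P(|g|\le t)\ge\sqrt{2/\pi}\,te^{-t^2}=\frac d{dt}\Theta(t).\qedhere$$
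\end{proof}

\subsection{The remaining coordinates}

For $u=h+r\in\CN_\eps$, let $f_u:=|\ip xu|-|\ip xh|$. Since $|f_u|\le|\ip xr|$, Lemma \ref{maximal} with \eqref{netsize} and \eqref{split} gives
\begin{equation}\label{crude}
\E\max_u|\D f_u|\le C\sqrt{K\log(C/\eps)}\,\sqrt{n/p}.
\end{equation}
This is enough when $\theta n$ is bounded. Otherwise we need the right constant.

\begin{lemma}\label{bulk}
If $\theta n\to\infty$ and $p/n\to\infty$, then for large $n$
$$\E\max_{u\in\CN_\eps}\big(\pm\D f_u-\kappa N(r)\sqrt{n/p}\big)\le C\eps\sqrt{n/p}.$$
\end{lemma}

\begin{proof}
\emph{Step 1: bounded entries.} Choose a bounded function $\xi'$ of $\xi$, with mean $0$ and variance $1$, such that $\E(\xi-\xi')^2$ is a small constant. Let $x'=(\chi_i\xi_i')_{i\le n}$ and
$$f_u':=|\ip xh+\ip{x'}r|-|\ip xh| .$$
Then $|f_u-f_u'|\le|\ip{x-x'}r|$. If the constant is small enough in terms of $\eps$ and $K$, then Lemma \ref{maximal} and \eqref{split} give
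$$\E\max_u|\D(f_u-f'_u)|\le\eps\sqrt{n/p},\qquad\E|\ip{x-x'}r|\le\eps .$$
Also $|f_u'|\le|\ip{x'}r|$, and $\ip{x'}r$ is a sum of independent centered bounded terms with bounded total variance. So Lemma \ref{lindeberg} applies to the functions $\pm f_u'$. Let $G_u$ be the centered Gaussian process with the covariance of the $f_u'$. It remains to show that
\begin{equation}\label{gaussgoal}
\E\max_u\big(G_u-\kappa N(r)\sqrt n\big)\le C\eps\sqrt n .
\end{equation}

\emph{Step 2: classes.} Let $0<\tau<1$ be a constant, to be chosen in Step 3. Write $r=s+\ell$, where $\ell$ keeps the coordinates of absolute value at most $\tau$. Put $\sigma^2:=\theta\|\ell\|_2^2\le C_1$. Divide $\CN_\eps$ into classes according to the triple $(h,s,\sigma)$.

The vector $h+s$ has at most $C_1/(\theta\tau^2)=o(n)$ non-zero coordinates, and $\sigma^2$ is a multiple of $\eps^2/n$. By \eqref{restrictions}, there are $e^{o(n)}$ classes. The variances of the $G_u$ are at most $C_1K$. By Gaussian concentration, the left side of \eqref{gaussgoal} exceeds the largest expected maximum over a single class by at most $o(\sqrt n)$. So it suffices to prove \eqref{gaussgoal} for each class, uniformly. A class with $\sigma=0$ is a single point and needs no argument.

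\emph{Step 3: one class.} Fix a class with $\sigma>0$ and put $S:=\ip xh+\ip{x'}s$. All vectors $\ell$ in the class vanish on the support of $h+s$. So $S$ is independent of the variables $\ip{x'}\ell$, and the increments of $G$ have variances
$$\Var\big(|S+\ip{x'}\ell|-|S+\ip{x'}{\tilde\ell}|\big).$$

The pair $(\ip{x'}\ell,\ip{x'}{\tilde\ell})$ is a sum of independent centered vectors of length at most $2\tau\|\xi'\|_\infty$, and its covariance is bounded. Its Wasserstein distance of order $2$ from the Gaussian pair $\sqrt\theta(\ip{\mathbf g}\ell,\ip{\mathbf g}{\tilde\ell})$ tends to $0$ with $\tau$, uniformly in $n,\theta,\ell,\tilde\ell$. Indeed, along any sequence with $\tau\to0$ we may assume that the covariances converge. The central limit theorem then gives weak convergence to a Gaussian law, and the second moments converge as well.

The function $(a,\tilde a)\mapsto|S+a|-|S+\tilde a|$ is $1$-Lipschitz in each variable and is bounded in absolute value by $|a-\tilde a|$. By \eqref{increments}, the variances of the increments of $G$ and of the process $\ell\mapsto\sigma H_{S/\sigma}(\sqrt\theta\,\ell/\sigma)$ therefore differ by a quantity which tends to $0$ with $\tau$, uniformly. Take $\tau$ small. Then Lemma \ref{SF}, \eqref{netsize} and Lemma \ref{glass} give
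\begin{equation}\label{oneclass}
\E\max_{u\text{ in the class}}G_u\le\big(\kappa\sigma\Theta(S/\sigma)+\eps+o(1)\big)\sqrt n .
\end{equation}

By \eqref{split}, $S=\ip{x'}s$ with probability at least $1-\eta$. So $\Theta(S/\sigma)\le\Theta(\ip{x'}s/\sigma)+\eta$. Now use the last claim of Lemma \ref{glass}, the normal approximation above (with $\tau$ small), and Step 1. For every point of the class they give
$$\sigma\Theta(S/\sigma)\le\E|\ip{x'}s+\sigma g|+\sigma\eta\le\E|\ip{x'}r|+\eps+\sigma\eta\le N(r)+C\eps .$$
Together with \eqref{oneclass}, this proves \eqref{gaussgoal}.
\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{upper}
In each of the cases (A) and (B), whp
$$\Delta^\pm\le(1+o(1))\max\{\kappa\sqrt{n/p},\Gamma^\pm\}+o(\delta).$$
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that $\theta n$ is bounded or tends to infinity. The maximum in Lemma \ref{bulk} is non-negative, since $0\in\CN_\eps$. In both cases its mean is at most $C\eps\delta$ for large $n$. For bounded $\theta n$ this follows from \eqref{crude}, because then $\sqrt{n/p}=o(\delta)$.

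Apply Markov's inequality to this maximum and to the supremum in Lemma \ref{round}, and add the bound of Lemma \ref{heavy}. With probability at least $1-C\eps^{1/4}-o(1)$, every $v\in B$, with $\pi_\eps v=h+r$, satisfies
$$\pm\D|\ip xv|\le\Gamma^\pm\,\theta m\|h\|_1+\kappa\sqrt{n/p}\,N(r)+C\eps^{1/4}\delta .$$
By Lemma \ref{norm}(b), $\theta m\|h\|_1+N(r)\le(1+\eps)/(1-\eps)$. As $\eps$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The lower bound}

We exhibit two kinds of vectors with large deviation. The first kind is spread over the coordinates.

\begin{lemma}\label{flat}
If $\theta n\to\infty$ and $p/n\to\infty$, then whp $\Delta^\pm\ge(\kappa-o(1))\sqrt{n/p}$.
\end{lemma}

\begin{proof}
Let $F$ be the set of Euclidean unit vectors with $\|w\|_\infty\le M/\sqrt n$. Let $\Omega$ be the set of unit vectors within Euclidean distance $\eps$ of $F$. If $M=M(\eps)$ is large, the uniform measure of $\Omega$ tends to $1$. To see this, delete the large coordinates of a Gaussian vector and use the law of large numbers.

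A uniformly random rotation, independent of $H_0$, preserves the law of $H_0$ and moves a maximizer into $\Omega$ with probability $1-o(1)$. As $\E\max|H_0|=O(\sqrt n)$, Lemma \ref{glass} gives $\E\max_\Omega H_0=(\kappa\sqrt{2/\pi}+o(1))\sqrt n$. Let $\CU\subset F$ be a Euclidean $\eps$-net of $F$ with at most $(3/\eps)^n$ points. We have $\E(H_0(w)-H_0(w'))^2\le\|w-w'\|_2^2$. Dudley's bound for the modulus of continuity then gives, for large $n$,
$$\E\max_\CU H_0\ge\big(\kappa\sqrt{2/\pi}-C\sqrt\eps\big)\sqrt n .$$

Our test vectors are $\ell=w/\sqrt\theta$ with $w\in\CU$. They satisfy $\theta\|\ell\|_2^2=1$ and $\|\ell\|_\infty\le M/\sqrt{\theta n}\to0$. As in Step 1 of Lemma \ref{bulk}, choose $x'$ so that
\begin{equation}\label{trunc}
\E\max_\ell\big|\D\big(|\ip x\ell|-|\ip{x'}\ell|\big)\big|\le\eps\sqrt{n/p},\qquad\E|\ip{x-x'}\ell|\le\eps .
\end{equation}
Let $G_\ell$ be the centered Gaussian process with the covariance of the functions $|\ip{x'}\ell|$. The normal approximation in Step 3 of that lemma, with $S=0$, and Lemma \ref{SF} give
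$$N(\ell)\le\sqrt{2/\pi}+\eps+o(1),\qquad t:=\E\max_\ell G_\ell=\E\max_\CU H_0+o(\sqrt n).$$

Let $Z:=\max_\ell\pm\sqrt p\,\D|\ip{x'}\ell|$. Apply Lemma \ref{lindeberg} twice, once to this family and once with the zero function added, with offset $-t$. We get
$$\E(t-Z)_+=\E\max\{Z,t\}-\E Z=\E\big(t-\max_\ell G_\ell\big)_++o(\sqrt n)=o(\sqrt n),$$
because $\max_\ell G_\ell$ has variance at most $1$. So $Z\ge t-o(\sqrt n)$ whp. By \eqref{trunc} and Markov's inequality, $\Delta^\pm\ge(\kappa-C\sqrt\eps)\sqrt{n/p}$ with probability at least $1-\sqrt\eps-o(1)$. As $\eps$ is arbitrary, we are done.
\end{proof}

The second kind consists of the coordinate vectors. Here a standard blocking argument applies.

\begin{lemma}\label{rows}
If $\theta\to0$ and $\theta p/\log n\to\infty$, then whp $R^\pm\ge(1-o(1))\rho$.
\end{lemma}

\begin{proof}
Choose $t$ so large that $\P(g>t)>e^{-(1+\eps)t^2/2}$. Divide a row into $k=\lfloor2(1-\eps)t^{-2}\log n\rfloor$ blocks whose lengths differ by at most one. Since $\theta p/k\to\infty$, the $l_1$ norm of a block satisfies the central limit theorem, with variance $(1+o(1))\theta p/k$.

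For large $n$, the probability that all $k$ blocks deviate by at least $t\sqrt{\theta p/k}$ in the chosen direction is thus at least $e^{-(1+\eps)kt^2/2}\ge n^{-1+\eps^2}$. The rows are independent, so whp this happens in some row. The relative deviation of that row is at least $t\sqrt{\theta pk}/(\theta pm)=(\sqrt{1-\eps}-o(1))\rho$.
\end{proof}

\subsection{End of the proof}

Assume $\delta\to0$. Passing to subsequences, we may assume that $\theta$ converges in $[0,1]$ and $\theta n$ converges in $[1,\infty]$. We claim that whp
\begin{equation}\label{lower}
\Delta^\pm\ge(1-o(1))\max\{\kappa\sqrt{n/p},R^\pm\}\ge(1-o(1))\max\{\kappa\sqrt{n/p},\rho\}.
\end{equation}
The second inequality follows from Lemma \ref{rows} if $\theta\to0$, and from $\rho=o(\sqrt{n/p})$ otherwise. For the first, note that $\Delta^\pm\ge R^\pm$. If $\theta n\to\infty$, use Lemma \ref{flat}. If $\theta n$ is bounded, then whp $\sqrt{n/p}=o(R^\pm)$, by Lemma \ref{rows}.

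The last maximum in \eqref{lower} is at least $\delta/2$. So Lemma \ref{upper} matches \eqref{lower}. This proves \eqref{main}, and also shows that $R^-$ may be replaced by $\rho$.

Now let $\xi$ be subgaussian. For every real $\lambda$,
\begin{equation}\label{mgf}
\log\E e^{\lambda(|x_i|-\theta m)}\le\theta\Phi(\lambda),
\end{equation}
and $\Phi(\lambda)=(1/2+o(1))\lambda^2$ as $\lambda\to0$. Chernoff's bound with $\lambda=(1+\eps)m\rho$ shows that a given row has relative deviation above $(1+\eps)\rho$ with probability at most $n^{-(1+\eps)^2+o(1)}$. Hence $R^+\le(1+o(1))\rho$ whp. By \eqref{lower}, $R^+$ may be replaced by $\rho$.

Finally, let $\theta$ be constant, and let $Z=\sqrt p\,\D|x_1|$. The variables $Z^2$ are uniformly integrable, because $Z$ converges in law to a Gaussian with the same variance. For each $a>0$,
$$n\,\P(|Z|>a\sqrt n)\le a^{-2}\,\E Z^2\one_{|Z|>a\sqrt n}\to0 .$$
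So $|R^\pm|=o(\sqrt{n/p})$ whp. This completes the proof of Theorem \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:threshold}}\label{threshold}

To pass from vanishing deviations to a fixed $c$, we use two more facts. The first is that $\E\Delta^\pm$ is non-increasing in $p$ for fixed $n$ and $\theta$. Indeed, an average over $p+1$ columns is the mean of the averages over its subsets of size $p$, and the supremum is convex. The second is a variance bound.

\begin{lemma}\label{variance}
If $\xi$ is subgaussian, $p\ge n$ and $\theta p\ge\frac12\log n$, then $\Var\Delta^\pm\to0$.
\end{lemma}

\begin{proof}
Let $v$, with $N(v)=1$, attain $\Delta^\pm$. Replacing $X_j$ by an independent copy $X_j'$ decreases $p\Delta^\pm$ by at most $\max\{|\ip{X_j}v|,|\ip{X_j'}v|\}$. The Efron--Stein inequality and \eqref{shape} give
$$p^2\Var\Delta^\pm\le2\,\E\sup_{v\in B}\|X^Tv\|_2^2\le C\theta^{-2}\,\E\max_i\|X^Te_i\|_2^2+C\theta^{-1}\,\E\|XX^T\|_F,$$
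where $\|\cdot\|_F$ is the Frobenius norm. For a small constant $a>0$ we have $\E\exp(a\|X^Te_i\|_2^2)\le e^{C\theta p}$. So $\E\max_i\|X^Te_i\|_2^2\le C(\theta p+\log n)\le C\theta p$. Also
$$\E\|XX^T\|_F^2\le n(C\theta p+\theta^2p^2)+n^2\theta^2p\le Cn\theta^2p^2 .$$
Therefore $\Var\Delta^\pm\le C/(\theta p)+C\sqrt n/p\to0$.
\end{proof}

Let $p_1=\lfloor(1-\eps)p_*\rfloor$ and $p_2=\lceil(1+\eps)p_*\rceil$. Note that $\max\{\kappa\sqrt{n/p},\rho\}=c\sqrt{p_*/p}$. We claim that there is $c_0>0$ with the following property. For each $c<c_0$, all large $n$, all $\theta\in[1/n,1]$ and $p\in\{p_1,p_2\}$,
\begin{equation}\label{median}
\P\Big(\big|\Delta^\pm-c\sqrt{p_*/p}\,\big|\le\frac{\eps}{10}\,c\Big)\ge\frac12 .
\end{equation}
Otherwise there would be a sequence of counterexamples with $c\to0$ and $n\to\infty$. Along it $\delta=O(c)\to0$, which contradicts Theorem \ref{thm:main}. We may also assume that $c_0<1$, and that $c_0$ is small enough for Lemma \ref{variance} to apply at $p_1$ and $p_2$.

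Fix $c<c_0$. We have $(1-\eps)^{-1/2}\ge1+\eps/2$ and $(1+\eps)^{-1/2}\le1-\eps/4$. By \eqref{median} and Lemma \ref{variance}, for large $n$,
$$\E\Delta^\pm\ge(1+\eps/10)c\ \text{ at }p_1,\qquad\E\Delta^\pm\le(1-\eps/10)c\ \text{ at }p_2 .$$
By monotonicity, the first bound holds for all $p\le p_1$ and the second for all $p\ge p_2$. Chebyshev's inequality now proves the theorem whenever Lemma \ref{variance} applies.

Two cases remain. If $p<n$, then $X^T$ has a kernel. If $p\ge n$ and $\theta p<\frac12\log n$, then $\theta\to0$ and $n(1-\theta)^p\to\infty$, so whp $X$ has a zero row. In both cases $\Delta^-=1>c$.\qed

\section{Very sparse matrices and Theorem \ref{thm:sparse}}\label{sparse}

For $\lambda\ge0$ we have $\Phi(\lambda)\ge\lambda^2/2\ge\Phi(-\lambda)$. The function $I$ is therefore finite. It is also convex, and it is positive and continuous on $(0,\infty)$. Passing to subsequences, assume that $\theta p/\log n\to t\in[0,\infty]$. Note that $\theta\to0$.

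\subsection{Above the threshold}

Here $tI(c)\ge1+\eps$, and $p/n\to\infty$ because $\theta n=o(\log n)$. If $t=\infty$, then $\Delta=o(1)$ whp by Theorem \ref{thm:main}. Otherwise choose $0<c'<c$ with $tI(c')>1$. By \eqref{mgf}, Chernoff's bound and the union bound,
$$\P(R^\pm\ge c')\le ne^{-\theta pI(c')}\to0 .$$
We are in case (B) of Section \ref{proof}. Lemma \ref{upper} gives $\Delta\le c'+o(1)<c$ whp.

\subsection{Below the threshold}

Here $tI(c)\le1-\eps$. If $t=0$, then whp $X$ has a zero row and $\Delta^-=1>c$. Otherwise $\theta p\to\infty$. Let $Z=\|X^Te_1\|_1-\theta pm$. Since $\theta\to0$, we have $(\theta p)^{-1}\log\E e^{\lambda Z}\to\Phi(\lambda)$ for every real $\lambda$. The limit is finite and differentiable, so the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives
$$\P(Z>c\,\theta pm)\ge e^{-\theta p(I(c)+o(1))}\ge n^{-1+\eps-o(1)} .$$
The rows are independent, so whp $\Delta\ge R^+>c$. This proves Theorem \ref{thm:sparse}.\qed

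\subsection{Concluding remarks}

When $c$ is fixed and $\theta n$ is at least of order $\log n$, Theorem \ref{thm:threshold} locates the threshold only up to a factor which tends to $1$ as $c\to0$. We do not know whether, for fixed $c$ and $\theta n\gg\log n$, it agrees to first order with the threshold for a Gaussian matrix.

Our lower bounds concern the concentration property itself. They limit any analysis of dictionary learning which goes through this property, but they are not lower bounds for recovering the dictionary.

\end{document}
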